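\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Reg{\overline{\mathcal{R}}}
\def\Ind{\mathrm{Ind}}
\def\sgn{\mathrm{sgn}}
\def\endofproof{\hspace{\stretch{1}}$\Box$}
\allowdisplaybreaks[1]

\title{Which Regret Bounds Can a Universal Probability Assignment Achieve?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can we do by acting on a probability forecast which was made without knowing either the law of the sequence or our goal? In this paper the question is answered for long individual sequences over large alphabets. For essentially any regret bound which is a sum of functions of the state counts, a single-letter formula determines whether one probability assignment attains it for all bounded loss functions. The formula is an optimal stopping problem for a Brownian motion, and dithering the counts is always optimal. An explicit horizon-free dither attains regret $\gamma\sum_x\sqrt{N_n(x)}$, up to lower order terms, where $\gamma\approx1.307$ cannot be reduced. It is also Hannan-consistent for every loss function which is bounded below. Finally, the minimax regret of universal assignments exceeds, by a constant factor, the minimax regret of every bounded loss function which is known in advance.
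\end{abstract}

\section{Introduction}
The subject of this paper is the prediction of an individual sequence $x_1,\ldots,x_n$ over an alphabet $\X$ of $K$ states, by way of a probability assignment. At time $t$ a forecaster, who has seen the past states, announces a distribution $P_t$. A user with a loss function $l(b,x)$, $b\in\mathcal B$, then treats $P_t$ as the truth and plays
\begin{equation}\label{eq:response}
\hat b_t\in\arg\min_{b\in\mathcal B}\sum_x P_t(x)\,l(b,x).
\end{equation}
The forecaster does not know $l$. Nevertheless, the user should do almost as well as the best fixed strategy in hindsight.

Lomnitz and Feder \cite{LF} showed that this is possible. They added a uniform dither to the counts $N_{t-1}(x)$ of the states in the past, and proved that the resulting predictor is Hannan-consistent for bounded losses and for the log-loss. For $|l|\le1$ their expected regret is at most $4\sqrt{2Kn}$. The order $\sqrt{Kn}$ is now known to be optimal \cite{LSS}, and a bound of the form $2\sum_x\sqrt{N_n(x)}+2K$, which adapts to the sequence, is achievable as well \cite{Dew}.

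Each of these bounds comes from a different dither, and this raises a more general question. Suppose that a regret budget is prescribed as a function of the counts. Is there a probability assignment which meets it, for all sequences and all bounded loss functions? It is shown here that for large alphabets and budgets which are additive over the states, the question has an exact answer. Every state behaves as a separate Brownian motion, which nature may stop whenever it wishes, and the budget has to cover the expected distance from the origin at the stopping time.

The difficult part is the converse. Existing lower bounds fix a hard loss function, and so they apply even to a forecaster who knows it. We prove that no bound of this kind can be tight. Instead, the loss function is drawn jointly with the sequence, in such a way that the forecaster cannot use the user's decisions to benefit from what the loss function knows about the future.

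Section~\ref{sec:problem} defines the problem and relates it to earlier work. The results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:implications}, and proven in Section~\ref{sec:proofs} and the Appendix.

\section{Problem statement and discussion}\label{sec:problem}
A \emph{probability assignment} is any randomized rule which produces $P_t$ from $x_1^{t-1}$ without using $l$. The set $\mathcal B$ is arbitrary. We assume that the minimum in \eqref{eq:response} is attained for the distributions which are announced, and regard the rule for breaking ties as part of the loss function. ``Bounded'' means $|l|\le1$ throughout, and logarithms are natural. Let
\[
\hat L_n=\sum_{t=1}^n l(\hat b_t,x_t),\qquad L_n^*=\inf_b\sum_{t=1}^n l(b,x_t),\qquad \Reg=\E[\hat L_n]-L_n^*,
\]
where the expectation is over the forecaster's randomization. The predictor is \emph{Hannan-consistent} if for every infinite sequence $\limsup_n(\hat L_n-L_n^*)/n\le0$ almost surely.

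Denote the average count by $\lambda=n/K$. For a function $f:[0,\infty)\to\mathbb R$ define
\begin{equation}\label{eq:V}
V_{n,K}(f)=\inf_{\text{assignments}}\ \sup_{|l|\le1}\ \max_{x_1^n}\left\{\frac{\Reg}{\sqrt{Kn}}-\frac1K\sum_x f\Big(\frac{N_n(x)}{\lambda}\Big)\right\}.
\end{equation}
In other words, $V_{n,K}(f)\sqrt{Kn}$ is the amount which must be added to the budget $\sqrt\lambda\sum_xf(N_n(x)/\lambda)$ in order to make it achievable. The choice $f=0$ gives the usual minimax regret, and $f(s)=c\sqrt s$ gives the budget $c\sum_x\sqrt{N_n(x)}$.

The loss $l(\hat b_t,x)$, viewed as a function of $P_t$, is a proper loss. The problem was studied in this form by Kleinberg \emph{et al.} \cite{KLST} under the name U-calibration, and $\sup_l\Reg$ is their pseudo U-calibration error. Luo, Senapati and Sharan \cite{LSS} obtained the bound $4\sqrt{Kn}$ with the geometric dither of Daskalakis and Syrgkanis \cite{DS}, and a lower bound of the same order from one fixed loss. Frongillo \emph{et al.} \cite{FLMS1} combined sublinear regret for bounded losses with logarithmic regret for smooth ones. Dewasurendra \cite{Dew} did so at the optimal orders by drawing $P_t$ from a Dirichlet distribution. His bound for bounded losses, which is the closest to ours, is $2\sum_x\sqrt{N_n(x)}$ plus twice the number of observed states. Most recently, Frongillo \emph{et al.} \cite{FLMS2} showed that a smoothed Dirichlet forecaster is within a factor $O(K\log n)$ of the minimax expected regret of every proper loss, bounded or not. These works determine orders of growth. They do not determine $V_{n,K}(f)$, and the last guarantee is not sublinear when the minimax regret is of order $n/\log n$ or more.

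Several known ideas are used below. Perturbing the leader goes back to Hannan \cite{Hannan}, see also \cite{KV}, and its analysis by a smoothed potential follows \cite{ALST}. Charging the regret to each state separately is done in \cite{Dew}. The constant $\gamma$ is the one in Davis's inequality $\E|B_\sigma|\le\gamma\E\sqrt\sigma$ \cite{Davis}. Harvey \emph{et al.} \cite{HLPR} showed that it governs the anytime regret with two experts, and the density in Theorem~\ref{th:explicit} is, up to scaling, the second derivative of their potential. The converse uses Pinsker's inequality together with the chain rule as in \cite{RVR}, and the Appendix starts from the minimax duality of \cite{AABR}.

\section{Main results}\label{sec:main}
Let $Y_0,Y_1,\ldots$ be real random variables with finite means and continuous distribution functions. We think of $Y_m$ as a dithered version of the count $m$. At time $t$ draw, independently over states and times, a weight $W_t(x)$ with the law of $\max(Y_m,0)$, where $m=N_{t-1}(x)$. The \emph{dithered assignment} is
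\begin{equation}\label{eq:P}
P_t(x)=\frac{W_t(x)}{\sum_{x'}W_t(x')},
\end{equation}
with $P_t$ uniform if all weights vanish. Let $B$ be a standard Brownian motion, and define
\begin{equation}\label{eq:v}
v(f)=\sup_{\sigma:\ \E\sigma\le1}\E\big[\,|B_\sigma|-f(\sigma)\big],
\end{equation}
where $\sigma$ ranges over stopping times, which may use independent randomization.

\begin{theorem}\label{th:main}
Let $f$ be continuous with $f(s)/s\to0$ as $s\to\infty$. If $K\to\infty$ and $n/K\to\infty$, at arbitrary relative rates, then
\[
V_{n,K}(f)\to v(f).
\]
The limit is attained by dithered assignments.
\end{theorem}

Let $\gamma=1.3069\ldots$ be the positive root of $\gamma\int_0^\gamma e^{u^2/2}du=e^{\gamma^2/2}$. Two special cases are as follows.

\begin{corollary}\label{cor}
\begin{enumerate}
\item For every $c<\gamma$ there is $\delta>0$ with the following property. When $K$ and $n/K$ are large, every assignment, even one which knows $n$, has $\Reg\ge c\sum_x\sqrt{N_n(x)}+\delta\sqrt{Kn}$ for some bounded loss and some sequence.
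\item The minimax regret is at most $\sqrt{Kn}$ for all $K,n$, and equals $(1+o(1))\sqrt{Kn}$ in the limit of Theorem~\ref{th:main}.
\end{enumerate}
\end{corollary}

Theorem~\ref{th:main} rests on a direct part and a converse. The direct part reduces the regret to a scalar inequality.

\begin{theorem}\label{th:direct}
Let $D_m(\theta)=\E|\theta-Y_m|$, and suppose that
\begin{equation}\label{eq:cond}
D_m'(\theta)+D_{m+1}(\theta)-D_m(\theta)\le e_m\qquad\text{for all }\theta\in\mathbb R,\ m\ge0 .
\end{equation}
Then for every bounded loss and every sequence, the assignment \eqref{eq:P} satisfies
\[
\Reg\le\sum_x\Big(\E|Y_0|+\sum_{m<N_n(x)}e_m+\big|\E Y_{N_n(x)}-N_n(x)\big|\Big).
\]
\end{theorem}

For the converse, call a stopping time \emph{simple} if it has the following form. There are checkpoints $s_d=dT/\bar d$, $d=1,\ldots,\bar d$, and Lipschitz functions $h_d:[0,\infty)\to[0,1]$ with $h_{\bar d}\equiv1$. The rule stops at the first $s_d$ for which $\xi_d\le h_d(|B_{s_d}|)$, where the coins $\xi_d$ are independent and uniform on $[0,1]$.

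\begin{theorem}\label{th:converse}
If $f$ is bounded and Lipschitz and $\sigma$ is simple with $\E\sigma<1$, then $\liminf V_{n,K}(f)\ge\E[|B_\sigma|-f(\sigma)]$ as $K,n/K\to\infty$.
\end{theorem}

The next theorem gives an explicit assignment which does not depend on $n$. It strengthens the main theorem of \cite{LF} in both the class of losses and the regret.

\begin{theorem}\label{th:explicit}
Let $Y_m=m+2+\sqrt{m+1}\,\zeta$, where $\zeta$ has the density $p(z)=\frac\gamma2e^{(z^2-\gamma^2)/2}$ on $[-\gamma,\gamma]$. Then the assignment \eqref{eq:P} is strictly positive, and for all $K$, $n$ and all sequences:
\begin{enumerate}
\item For every bounded loss, $\Reg\le\sum_x\big(\gamma\sqrt{N_n(x)}+2\log(1+N_n(x))+4\big)$.
\item For the log-loss, $\Reg\le3K\log(n+1)$.
\item The predictor is Hannan-consistent for every real-valued loss function which is bounded below.
\end{enumerate}
\end{theorem}

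The last two terms in the first claim sum to at most $K(2\log(1+\lambda)+4)$, which is $o(\sqrt{Kn})$ when $\lambda\to\infty$. Hence by Corollary~\ref{cor} the constant $\gamma$ is optimal. The third claim includes the log-loss, since restricting $\mathcal B$ to positive distributions does not change $L_n^*$. No larger class of real-valued losses is possible: if $l$ is not bounded below, then $L_n^*=-\infty$ on some constant sequence.

\begin{theorem}\label{th:known}
There are absolute constants $c>0$ and $C$ such that, whenever $n\ge CK$, every bounded loss has a predictor which knows it and achieves $\Reg\le(1-c)\sqrt{Kn}$ on all sequences.
\end{theorem}

\section{Implications on the use of a single probability}\label{sec:implications}
\subsection{The form of the dither}
Dithering the counts was proposed in \cite{LF} as one way of being universal. Theorem~\ref{th:main} shows that over large alphabets nothing else is needed. A forecaster may correlate the states, or use the order of past events, but for additive budgets this brings no first-order gain. The budget also dictates the dither, whose density is half the second spatial derivative of the value function of a stopping problem.

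\subsection{The price of universality}
Comparing orders of growth suggests that ignorance of the loss is free in the worst case, since one fixed loss already forces regret of order $\sqrt{Kn}$. Corollary~\ref{cor} and Theorem~\ref{th:known} show that it is not. A forecaster who serves all users must leave one of them with a regret which exceeds, by a constant factor, what any user would suffer by predicting alone.

The results have some limits. The converse needs both $K$ and $n/K$ to be large, and the exact constants for a fixed $K$ are not determined. The constant $c$ in Theorem~\ref{th:known} is not explicit. For horizon-free bounds of the form $c\sqrt{Kn}$, the best leading constant is only located in $[1,\gamma]$. Finally, we do not claim the adaptivity to each particular loss which is obtained in \cite{FLMS2}.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{th:direct}}
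We first treat one state, and then sum the result along the sequence. Write $W_m=\max(Y_m,0)$ and $\kappa_m=\E\max(-Y_m,0)$.

\begin{lemma}\label{lem:one}
Assume \eqref{eq:cond}. Let $G$ be concave and $1$-Lipschitz on $[0,\infty)$, and let $g$ be its left derivative, with $g(0)=1$. Then
\begin{align}
\E g(W_m)&\le\E G(W_{m+1})-\E G(W_m)+e_m+\kappa_m-\kappa_{m+1},\label{eq:step}\\
\E G(W_m)&\le G(m)+|\E Y_m-m|+\kappa_m.\label{eq:end}
\end{align}
\end{lemma}

\textit{Proof:} The function $(1+g)/2$ is non-increasing, left-continuous and $[0,1]$-valued, and equals $1$ at zero. It is therefore $\Pr(\Theta\ge w)$ for some random $\Theta\in[0,\infty]$. Hence $G-G(0)$ is a mixture of the functions $G_\theta(w)=2\min(w,\theta)-w$, and $g$ is the same mixture of $g_\theta(w)=2\,\Ind(w\le\theta)-1$. The case $\theta=\infty$ is a dominated limit, so it is enough to consider finite $\theta\ge0$. Then $G_\theta(w)=\theta-|\theta-w|$, and
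\[
\E g_\theta(W_m)=D_m'(\theta),\qquad \E G_\theta(W_m)=\theta-D_m(\theta)+\kappa_m .
\]
Now \eqref{eq:step} follows from \eqref{eq:cond}, and \eqref{eq:end} follows from $D_m(\theta)\ge|\theta-\E Y_m|$. \endofproof

For $w\in[0,\infty)^\X$ let
\begin{equation}\label{eq:phi}
\phi(w)=\inf_b\sum_xw(x)\,l(b,x).
\end{equation}
This function is concave, it is $1$-Lipschitz in each coordinate, and $\phi(N_n)=L_n^*$. Let $\Phi(N)$ be the expectation of $\phi$ at independent weights with the laws of $W_{N(x)}$.

Suppose that $x_t=x$ and $N_{t-1}(x)=m$. Condition on the weights of the other states, and let $G$ be $\phi$ as a function of the weight of $x$. When this weight is positive, $\hat b_t$ attains the infimum in \eqref{eq:phi}. Hence $l(\hat b_t,x)$ is a supergradient of $G$, and $l(\hat b_t,x)\le g(W_t(x))$. The last inequality also holds when the weight is zero. By \eqref{eq:step},
\[
\E\,l(\hat b_t,x_t)\le\Phi(N_t)-\Phi(N_{t-1})+e_m+\kappa_m-\kappa_{m+1}.
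\]
Summing over $t$,
\[
\E\hat L_n\le\Phi(N_n)-\Phi(0)+\sum_x\Big(\sum_{m<N_n(x)}e_m+\kappa_0-\kappa_{N_n(x)}\Big).
\]
Applying \eqref{eq:end} to one coordinate at a time gives
\[
\Phi(N_n)\le L_n^*+\sum_x\big(|\E Y_{N_n(x)}-N_n(x)|+\kappa_{N_n(x)}\big).
\]
Finally $\Phi(0)\ge-K\,\E W_0$ and $\E W_0+\kappa_0=\E|Y_0|$. \endofproof

\subsection{Proof of Theorem~\ref{th:converse}}
We construct a random loss function and a random sequence, independent of the forecaster's randomization. Each state appears until its own copy of $\sigma$ stops it, and the best strategy collects the absolute fluctuations of the counts. For this the loss function must depend on the stopping times. Its remaining features prevent this dependence from helping the forecaster.

\subsubsection{Definitions}
Let $C_h$ be a common Lipschitz constant of the $h_d$. Fix $\epsilon\in(0,1)$ with $\E\sigma+\epsilon T<1$. Fix a multiple $J$ of $\bar d$ so large that $\eta=T/J$ satisfies
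\begin{equation}\label{eq:eta}
\bar d\,C_h(2+T)\sqrt\eta\le\epsilon/8 .
\end{equation}
Let $t_j=j\eta$, and call $(t_{j-1},t_j]$ \emph{phase} $j$, for $j=1,\ldots,J$. Every checkpoint is one of the $t_j$. These parameters stay fixed while $K,\lambda\to\infty$, and all $o(\cdot)$ and $O(\cdot)$ terms below are uniform over assignments.

Let $M=\lfloor\sqrt K\rfloor$. Split $\X$ into $J$ \emph{pools} of $M$ states, one \emph{padding} state, and $k=K-JM-1$ \emph{ordinary} states. Notice that $k/K\to1$. From each pool $j$ draw a \emph{key} $y_j$, uniformly and independently.

Each ordinary state $i$ has an independent Poisson process $\Pi_i$ of rate $\lambda$ and its own coins $\xi_{id}$. Let
\[
Z_i(s)=\frac{\Pi_i(s)-\lambda s}{\sqrt\lambda},
\]
and let $\sigma_i$ be the simple rule applied to $Z_i$. The \emph{active set} of phase $j$ is $I_j=\{i:\sigma_i\ge t_j\}$. During phase $j$, each $i\in I_j$ arrives at the jumps of $\Pi_i$, and the key $y_j$ arrives according to an independent Poisson process of rate $\epsilon k\lambda$. The sequence $x_1^n$ lists the arrivals in order. It is truncated if there are more than $n$, and is otherwise completed with the padding state.

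Let $Q(z)=\min\{\sqrt\eta\lfloor z/\sqrt\eta\rfloor,1/\sqrt\eta\}$ for $z\ge0$. This quantizer has finitely many values, and $0\le z-Q(z)\le\sqrt\eta(1+z^2)$. The \emph{classes} of phase $j$ partition $I_j$ according to the value of $Q(|Z_i(t_{j-1})|)$. The \emph{type} of $i$ consists of $\sigma_i$ and of the values $Q(|Z_i(t_j)|)$ for $t_j<\sigma_i$. The number of possible types is a constant, and every class is a union of types. Let $\Lambda$ be the list of all the types and keys. Its entropy is $H(\Lambda)=O(K)$.

\subsubsection{The loss function}
A strategy is a pair $(a,U)$, where $a\in\{-1,0,1\}^k$ and $U\subseteq\{1,\ldots,J\}$ is a set of \emph{unlocked} phases. The set $\mathcal B$ consists of the pairs which satisfy:
\begin{itemize}
\item[(A)] $\sum_{i\in I_j}a_i\le\epsilon k/2$ for every phase $j$.
\item[(B)] For every $j\in U$, the vector $a$ sums to zero over each class of phase $j$.
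\end{itemize}
We describe the reward $r=-l$. It equals $a_i$ on the ordinary state $i$, and $0$ on the padding state. If $j\in U$, it equals $0$ on all of pool $j$. If $j\notin U$, it equals $-1$ on the key $y_j$ and $+1$ on the rest of pool $j$. Ties are broken by a fixed order on all pairs, in which a smaller $|U|$ comes first. This loss is bounded and is determined by $\Lambda$.

\subsubsection{The best fixed strategy}
By the central limit theorem, the joint law of the type of $i$ and $Z_i(\sigma_i)$ converges to its Brownian counterpart. The limit is invariant under changing the sign of the last coordinate, and that coordinate has no atom at zero. Also $\E Z_i(\sigma_i)^2\le T$, so $\E|Z_i(\sigma_i)|\to\E|B_\sigma|$.

Start from the signs $\sgn Z_i(\sigma_i)$. Within each type, replace as few of them as possible by zeros so that the sum over the type vanishes. Call the result $a^*$. By the symmetry above and the law of large numbers, the expected number of zeros is $o(k)$. The pair $(a^*,\{1,\ldots,J\})$ belongs to $\mathcal B$.

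The number of arrivals, divided by $n$, tends in probability to $\E\sigma+\epsilon T<1$. So with probability $1-o(1)$ there is no truncation, and then $N_n(i)=\lambda\sigma_i+\sqrt\lambda Z_i(\sigma_i)$. As $\sigma_i$ is constant on each type, the total reward of this pair is then $\sqrt\lambda\sum_ia_i^*Z_i(\sigma_i)$. If there is truncation, the pair $(0,\{1,\ldots,J\})$ still has total reward $0$. By the Cauchy--Schwarz inequality, the zeros and the truncation event cost $o(k\sqrt\lambda)$ in expectation. Since $k\sqrt\lambda\sim\sqrt{Kn}$, and $f$ is bounded and Lipschitz, we obtain
\begin{equation}\label{eq:best}
\E[-L_n^*]\ge(\E|B_\sigma|-o(1))\sqrt{Kn},\qquad \E\frac1K\sum_xf\Big(\frac{N_n(x)}\lambda\Big)\to\E f(\sigma).
\end{equation}
It remains to show that the expected total reward of the predictor is at most $o(\sqrt{Kn})$.

\subsubsection{A reference strategy which does not see the future}
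Let $\mathcal H_t$ be generated by the forecaster's randomization, by $x_1^{t-1}$, by the times of the first $t$ arrivals, and by the keys and active sets of all phases up to and including that of the $t$-th arrival. If there is no $t$-th arrival, include all phases. In that case $x_t$ is the padding state and all rewards are zero, so we may ignore such times. The $\sigma$-fields $\mathcal H_t$ increase, $P_t$ is $\mathcal H_t$-measurable, and $x_t$ is $\mathcal H_{t+1}$-measurable.

Suppose that the $t$-th arrival is in phase $j$. The classes of phases $1,\ldots,j$ are then known given $\mathcal H_t$. The conditional law $q_t$ of $x_t$ is proportional to $1$ on each $i\in I_j$ and to $\epsilon k$ on $y_j$. By (A) and (B), every $(a,U)\in\mathcal B$ satisfies
\begin{equation}\label{eq:mean}
\sum_xq_t(x)\,r((a,U),x)\ \begin{cases}=0,&j\in U,\\ \le-\epsilon/4,&j\notin U.\end{cases}
\end{equation}

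Consider the family of pairs with $j\in U\subseteq\{1,\ldots,j\}$ which satisfy (B), and which satisfy (A) for phases $1,\ldots,j$ only. It is not empty, as it contains $(0,\{j\})$. Let $\tilde b_t=(\tilde a,\tilde U)$ be the first pair in the family which maximizes the expected reward under $P_t$. The future pools contribute equally to all pairs in the family, so $\tilde b_t$ is $\mathcal H_t$-measurable. By (B), $\E[r(\tilde b_t,x_t)\mid\mathcal H_t]=0$.

Let $F_t$ be the event that, for some $j'>j$, either $P_t$ gives $y_{j'}$ more mass than the rest of its pool, or $\tilde a$ violates (A) in phase $j'$.

\begin{lemma}\label{lem:ref}
Outside $F_t$, either $\hat b_t=\tilde b_t$, or $\hat b_t$ does not unlock the current phase. Furthermore $\max_t\Pr(F_t)=o(1)$.
\end{lemma}

\textit{Proof:} Outside $F_t$, removing a phase $j'>j$ from $U$ keeps a pair in $\mathcal B$, does not decrease its expected reward under $P_t$, and moves it earlier in the order. So $\hat b_t$ unlocks no future phase. If it unlocks phase $j$, it belongs to the family above. Also $\tilde b_t\in\mathcal B$ outside $F_t$. Each of the two pairs is then the first maximizer over a set which contains the other, and so they are equal.

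At most one state in a pool can have more mass than the rest of the pool. Given $\mathcal H_t$, a future key is uniform on its pool. Hence the first condition in $F_t$ has probability at most $J/M=o(1)$.

For the second condition fix $j<j'$, and set $\tilde a=0$ if the $t$-th arrival is not in phase $j$. A state $i\in I_j$ belongs to $I_{j'}$ if and only if
\[
S_i=\prod_{d:\ t_j\le s_d<t_{j'}}\Ind\big(\xi_{id}>h_d(|Z_i(s_d)|)\big)
\]
equals $1$. Define $\tilde S_i$ in the same way, with $Z_i(s_d)$ replaced by
\[
z_i+Z_i(s_d)-Z_i(t_j),\qquad\text{where } z_i=\sgn(Z_i(t_{j-1}))\,Q(|Z_i(t_{j-1})|).
\]
Thus the starting point is quantized and the increment of phase $j$ is omitted. This changes $Z_i(s_d)$ by at most $(2+T)\sqrt\eta$ in expected absolute value. The coins are uniform and independent of $Z_i$, so \eqref{eq:eta} gives $\Pr(S_i\ne\tilde S_i)\le\epsilon/8$. These events are independent over $i$. With probability $1-o(1)$, therefore, at most $\epsilon k/4$ of them occur.

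Now condition on the forecaster's randomization, the keys, all Poisson processes up to time $t_j$, and the coins of the checkpoints before $t_j$. This fixes $\tilde a$, $I_j$ and the $z_i$. The $\tilde S_i$ are conditionally independent, with means $\mu_\lambda(z_i)$ for some function $\mu_\lambda$. For each of the finitely many possible values $z$, the central limit theorem and the symmetry of Brownian increments give $\mu_\lambda(z)-\mu_\lambda(-z)\to0$. So $\mu_\lambda(z_i)$ is constant on each class of phase $j$, up to $o(1)$. Since $\tilde a$ sums to zero on each class, $\sum_{i\in I_j}\tilde a_i\tilde S_i$ has conditional mean $o(k)$. Its conditional variance is at most $k$, so it exceeds $\epsilon k/4$ with probability $o(1)$.

Together, $\sum_{i\in I_{j'}}\tilde a_i\le\epsilon k/2$ with probability $1-o(1)$, uniformly in $t$. A union bound over $j,j'$ completes the proof. \endofproof

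\subsubsection{Bounding the reward of the predictor}
Let $\pi_t$ be the law of $x_t$ given $(\mathcal H_t,\Lambda)$, and let $\Delta_t=\|\pi_t-q_t\|_1$. Pinsker's inequality and the chain rule give
\begin{equation}\label{eq:info}
\sum_{t=1}^n\E\Delta_t^2\le2\sum_{t=1}^nI(\Lambda;x_t\mid\mathcal H_t)\le2H(\Lambda)=O(K).
\end{equation}
Both strategies, and the event $F_t$, are determined by $(\mathcal H_t,\Lambda)$. Consider the function $r(\hat b_t,\cdot)-r(\tilde b_t,\cdot)$, which is bounded by $2$ in absolute value. By \eqref{eq:mean}, its mean under $q_t$ is never positive. By Lemma~\ref{lem:ref}, outside $F_t$ it either vanishes identically or has mean at most $-\epsilon/4$ under $q_t$. Its mean under $\pi_t$ is therefore at most
\[
\max(2\Delta_t-\epsilon/4,\,0)+2\Delta_t\Ind(F_t)\le\frac{4\Delta_t^2}\epsilon+2\Delta_t\Ind(F_t).
\]
Recall that $\E\,r(\tilde b_t,x_t)=0$. Summing over $t$, and using \eqref{eq:info} and the Cauchy--Schwarz inequality,
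\[
\E[-\hat L_n]\le O(K)+2\sqrt{O(K)\sum_t\Pr(F_t)}=O(K)+o(\sqrt{Kn})=o(\sqrt{Kn}).
\]
With \eqref{eq:best}, the expression in braces in \eqref{eq:V} has average at least $\E[|B_\sigma|-f(\sigma)]-o(1)$. Some realization of the loss and the sequence attains at least this average. \endofproof

\subsection{Proof of Theorem~\ref{th:main}}
If $|f-\tilde f|\le\delta(1+s)$ on $[0,\infty)$, then replacing $f$ by $\tilde f$ changes each of $V_{n,K}(f)$ and $v(f)$ by at most $2\delta$. We may therefore assume that $f$ is Lipschitz and compactly supported.

\subsubsection{Lower bound}
By Theorem~\ref{th:converse}, it is enough to approximate any $\sigma$ in \eqref{eq:v} by simple rules with mean less than $1$. First replace $\sigma$ by $0$ with a small probability, so that $\E\sigma<1$. Then truncate it at a large $T$, and round it up to a fine grid $s_1,\ldots,s_{\bar d}$. These steps change $\sigma$ in $L^1$, and hence $B_\sigma$ in $L^2$, by arbitrarily little.

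Next let $h_d(z)=\Pr(\sigma=s_d\mid\sigma\ge s_d,\ |B_{s_d}|=z)$, and consider the rule which stops according to these functions. The process $|B|$ is Markov with respect to the underlying filtration. By induction on $d$, the sub-probability law of $|B_{s_d}|$ on the event of not having stopped before $s_d$ is thus the same for both rules. So they give the same law to $(\sigma,|B_\sigma|)$. Finally, approximate each $h_d$ by a Lipschitz function in $L^1$ of the law of $|B_{s_d}|$. This changes the stopping time with arbitrarily small probability.

\subsubsection{Upper bound}
Fix $\delta>0$. If the constraint in \eqref{eq:v} is replaced by $\E\sigma\le s$, the supremum is a finite and non-decreasing function of $s$, and it is concave because stopping times may be mixed. Let $\mu_0\ge0$ be a supergradient at $s=1$, and let $\mu=\mu_0+\delta$. Define
\[
u(y,s)=\sup_{\sigma:\ \E\sigma<\infty}\E\big[\,|y+B_\sigma|-f(s+\sigma)-\mu(s+\sigma)\big].
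\]
By the choice of $\mu$ we have $u(0,0)+\mu\le v(f)+\delta$.

The function $u$ is even, convex and $1$-Lipschitz in $y$, and is Lipschitz in $s$. It satisfies $u(y,s)\ge|y|-f(s)-\mu s$. Since $\E|B_\sigma|\le\sqrt{\E\sigma}$ and $\mu>0$, the difference $u(y,s)-|y|$ is bounded in $y$. As the value function of an optimal stopping problem it is superharmonic \cite{PS}, that is, $u(y,s)\ge\E u(y+B_{s'},s+s')$ for all $s'\ge0$.

Average $u$ over small shifts of $y$ and small forward shifts of $s$, using a smooth compactly supported kernel which is even in $y$. We obtain a smooth function $\bar u$ with $|\bar u-u|\le\delta$, whose derivatives of every positive order are bounded. It is even, convex and $1$-Lipschitz in $y$, and it is superharmonic, so
\begin{equation}\label{eq:heat}
\bar u_s+\tfrac12\bar u_{yy}\le0 .
\end{equation}
The limit $c(s)=\lim_{y\to\infty}(\bar u(y,s)-y)$ exists, and $c(s)\ge-f(s)-\mu s-\delta$. The function $(1+\bar u_y(\cdot,s))/2$ is the distribution function of a symmetric variable $\zeta_s$, for which $\E|y-\zeta_s|=\bar u(y,s)-c(s)$.

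Take $Y_m=m+\sqrt\lambda\,\zeta_{m/\lambda}$. Then
\[
D_m(\theta)=\sqrt\lambda\left[\bar u\Big(\frac{\theta-m}{\sqrt\lambda},\frac m\lambda\Big)-c\Big(\frac m\lambda\Big)\right].
\]
Passing from $m$ to $m+1$ shifts the arguments of $\bar u$ by $(-\lambda^{-1/2},\lambda^{-1})$. In the Taylor expansion, the first-order term in $y$ cancels $D_m'$, and the terms of order $\lambda^{-1/2}$ are non-positive by \eqref{eq:heat}. So for $\lambda\ge1$, \eqref{eq:cond} holds with
\[
e_m=\sqrt\lambda\,\big[c(m/\lambda)-c((m+1)/\lambda)\big]+C_1/\lambda,
\]
where $C_1$ depends only on $\bar u$. Theorem~\ref{th:direct} gives
\[
\Reg\le\sqrt\lambda\sum_x\big[\bar u(0,0)-c(N_n(x)/\lambda)\big]+C_1K .
\]
Using the lower bound on $c$ and $\sum_xN_n(x)/\lambda=K$, we get $V_{n,K}(f)\le v(f)+3\delta+C_1/\sqrt\lambda$. As $\delta$ is arbitrary, the theorem follows. \endofproof

\subsubsection{Proof of Corollary~\ref{cor}}
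For the first claim we may take $c\ge0$, and must show that $v(f)>0$ for $f(s)=c\sqrt s$. The function
\[
\psi(z)=e^{z^2/2}-z\int_0^ze^{u^2/2}du
\]
is even, decreases in $|z|$, vanishes at $\gamma$, and satisfies $\psi''-z\psi'+\psi=0$. So $\sqrt{1+s}\,\psi(B_s/\sqrt{1+s})$ is a local martingale. Fix $c<c'<\gamma$, and let $\sigma$ be the first time at which $|B_s|=c'\sqrt{1+s}$. Optional stopping at $\sigma\wedge T$, with $T\to\infty$, gives $\psi(c')\,\E\sqrt{1+\sigma}\le1$. Hence
\[
c\,\E\sqrt\sigma<c'\,\E\sqrt{1+\sigma}=\E|B_\sigma|<\infty .
\]
By Fatou's lemma, $\E|B_{\sigma\wedge T}|>c\,\E\sqrt{\sigma\wedge T}$ for large $T$. Brownian scaling preserves this inequality and reduces the mean of the stopping time to at most $1$.

For the second claim, $v(0)=1$, because $\E|B_\sigma|\le\sqrt{\E\sigma}$ with equality at the exit time from $(-1,1)$. For the non-asymptotic bound let $Y_m$ be uniform on $[m-\sqrt\lambda,m+\sqrt\lambda]$. Then $D_{m+1}(\theta)=D_m(\theta-1)$ and $D_m''\le1/\sqrt\lambda$, so $e_m=1/(2\sqrt\lambda)$ satisfies \eqref{eq:cond}. Theorem~\ref{th:direct} gives $\Reg\le K\sqrt\lambda/2+n/(2\sqrt\lambda)=\sqrt{Kn}$. \endofproof

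\subsection{Proof of Theorem~\ref{th:explicit}}
The definition of $\gamma$ makes $p$ a probability density. Since $\sqrt{m+1}\le(m+2)/2$ and $\gamma/2<2/3$,
\begin{equation}\label{eq:range}
(m+2)/3<Y_m<2(m+2).
\end{equation}
In particular $W_m=Y_m$ and $\kappa_m=0$.

\subsubsection{Bounded losses}
Let $\rho(z)=\E|z-\zeta|$ and $\chi(z)=\rho(z)-z\rho'(z)=2\E[\zeta\,\Ind(\zeta>z)]$. As $p'=zp$ on $(-\gamma,\gamma)$, we have $\chi=\gamma-2p$ there, and $\chi=0$ elsewhere. So $\chi$ is non-negative and Lipschitz, and almost everywhere
\[
\rho''\le\gamma-\chi,\qquad|\chi'(z)|\le\gamma^2,\qquad|z\chi'(z)|\le\gamma^3 .
\]
Put $A(y,s)=\sqrt s\,\rho(y/\sqrt s)$, $s=m+1$, $y=\theta-m-2$ and $z=(y-1)/\sqrt s$. The left side of \eqref{eq:cond} is the sum of the following two terms:
\begin{align*}
A(y-1,s)-A(y,s)+A_y(y,s)&=\int_0^1\frac{1-u}{\sqrt s}\,\rho''\Big(\frac{y-u}{\sqrt s}\Big)du\le\frac{\gamma-\chi(z)}{2\sqrt s}+\frac{\gamma^2}{3s},\\
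A(y-1,s+1)-A(y-1,s)&=\int_s^{s+1}\chi\Big(\frac{y-1}{\sqrt{u}}\Big)\frac{du}{2\sqrt{u}}\le\frac{\chi(z)}{2\sqrt s}+\frac{\gamma^3}{4s^{3/2}} .
\end{align*}
Since $\gamma^2/3+\gamma^3/4<1.2$, we may take
\[
e_m=\frac\gamma{2\sqrt{m+1}}+\frac{1.2}{m+1}\le\frac2{\sqrt{m+1}} .
\]
Using $\sum_{s\le N}1/s\le\log_2(1+N)$, we get $\sum_{m<N}e_m\le\gamma\sqrt N+2\log(1+N)$. Also $\E|Y_0|=\E Y_N-N=2$, and Theorem~\ref{th:direct} gives the first claim.

\subsubsection{Log loss}
Here $\hat b_t=P_t$. By Jensen's inequality $\E\log\sum_xW_t(x)\le\log(t-1+2K)$. Write $Y_m=(m+2)(1+\beta)$, where $\beta$ is symmetric and $\beta^2\le\min\{\gamma^2/4,\gamma^2/(m+2)\}$. Then
\[
-\E\log(1+\beta)=-\tfrac12\E\log(1-\beta^2)\le\frac{\gamma^2}{2(1-\gamma^2/4)(m+2)}\le\frac{3}{2(m+2)} .
\]
Summing over the occurrences of each state,
\[
\E\hat L_n\le\log\frac{(n+2K-1)!}{(2K-1)!}-\sum_x\log\,(N_n(x)+1)!+\frac32\sum_x\log(N_n(x)+1).
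\]
As in \cite{LF}, we use the type class bound $L_n^*\ge\log\big(n!/\prod_xN_n(x)!\big)$. It yields
\[
\Reg\le\log\binom{n+2K-1}n+\frac12\sum_x\log(N_n(x)+1)\le3K\log(n+1).
\]

\subsubsection{Losses which are bounded below}
Assume without loss of generality that $l\ge0$. The function $\phi$ in \eqref{eq:phi} is finite, concave, non-decreasing and homogeneous. It is upper semicontinuous, being an infimum of linear functions. It is also lower semicontinuous: if $w_i\to w$ and $\delta>0$, then eventually $w_i\ge(1-\delta)w$, so that $\phi(w_i)\ge(1-\delta)\phi(w)$. Let $\omega$ be the modulus of continuity of $\phi$ on $[0,1]^\X$ in the maximum norm. It is bounded, and $\omega(0+)=0$.

Fix $n$. By \eqref{eq:range}, all weights up to time $n$ are at most $6n$. Repeat the step in the proof of Theorem~\ref{th:direct}, for a state with count $m$. Only arguments of $G$ above $w_0=(m+2)/3$ matter, and there the slopes of $G$ lie between $0$ and
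\[
\frac{G(w_0)-G(0)}{w_0}\le\Gamma_m:=\frac{18n}{m+2}\,\omega\Big(\frac{m+2}{18n}\Big).
\]
Replace $G$ below $w_0$ by a tangent at $w_0$, and apply \eqref{eq:step} after scaling by $\Gamma_m$. This gives $\E\,l(\hat b_t,x_t)\le\Phi(N_t)-\Phi(N_{t-1})+\Gamma_me_m$. Now $\Phi(0)\ge0$, and by Jensen's inequality $\Phi(N_n)\le\phi(N_n+2)\le L_n^*+6n\,\omega(1/(3n))$. Therefore
\[
\frac{\Reg}n\le6\,\omega\Big(\frac1{3n}\Big)+36K\sum_{m\ge0}\frac{\omega\big((m+2)/(18n)\big)}{(m+1)^{3/2}},
\]
which tends to zero by dominated convergence.

For a fixed sequence the losses $l(\hat b_t,x_t)$ are independent. By \eqref{eq:range}, with $m=N_{t-1}(x_t)$,
\[
0\le l(\hat b_t,x_t)\le\frac{\phi(W_t)}{W_t(x_t)}\le\frac{12\,t\,\phi(1,\ldots,1)}{m+2}.
\]
Each value of $m$ occurs at most $K$ times, so $\sum_t\mathrm{Var}(l(\hat b_t,x_t))/t^2<\infty$. Kolmogorov's strong law gives $(\hat L_n-\E\hat L_n)/n\to0$ almost surely, which proves the third claim. \endofproof

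\appendices
\section{Proof of Theorem~\ref{th:known}}
The idea is that regret close to $\sqrt{Kn}$ forces every state to be stopped near the exit time from $(-1,1)$. A fixed loss function then contains a strategy which beats the best one, which is a contradiction.

Let $\mathcal A\subseteq[-1,1]^K$ be the closure of the set of reward vectors $-l(b,\cdot)$, and let $a^*\in\mathcal A$ maximize $\langle a,N_n\rangle$. By the minimax theorem \cite{AABR}, the minimax regret for the known loss $l$ is the supremum, over laws of $x_1^n$, of
\[
\E\Big[\langle a^*,N_n\rangle-\sum_t\max_{a\in\mathcal A}\langle a,q_t\rangle\Big]\le\E\Big\langle a^*,N_n-\sum_tq_t\Big\rangle,
\]
where $q_t$ is the law of $x_t$ given $x_1^{t-1}$. If the theorem is false, there is a sequence of instances with $\lambda\to\infty$ in which the right side is at least $(1-o(1))\sqrt{Kn}$. All limits below are along this sequence.

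Take independent Poisson processes $\Pi_i$ of rate $\lambda$, one for each state, and let $Z_i(s)=(\Pi_i(s)-\lambda s)/\sqrt\lambda$. In round $t$, run each $\Pi_i$ at speed $q_t(i)$ until one of them jumps, and let $x_t$ be its index. This generates the given law. The durations of the rounds are exponential with mean $1/\lambda$, and are independent of $x_1^n$. Let $T_i$ be the total time for which $\Pi_i$ has run. It is a stopping time for $\Pi_i$ when the other processes are regarded as known from the start. Moreover,
\[
N_n(i)=\lambda T_i+\sqrt\lambda Z_i(T_i),\qquad\lambda\,\E[T_i\mid x_1^n]=\sum_tq_t(i).
\]
From now on let $i$ be a uniformly random state, independent of everything else. Then
\[
\E Z_i(T_i)^2=\E T_i=1,\qquad\E\,a_i^*Z_i(T_i)\ge1-o(1),\qquad|a_i^*|\le1 .
\]
Expanding the squares shows that $a_i^*-Z_i(T_i)\to0$ and $|Z_i(T_i)|\to1$ in $L^2$.

Let $\tau_i$ be the exit time of $Z_i$ from $(-1,1)$, and let $s_i=\sgn Z_i(\tau_i)$. Then $1\le|Z_i(\tau_i)|\le1+\lambda^{-1/2}$, and so $\E\tau_i\ge1=\E T_i$. The second moments of $\tau_i$ are uniformly bounded, since the probability of exiting in each unit of time is bounded away from zero. Optional stopping of the martingale $Z_i(s)^2-s$ gives
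\[
\E|\tau_i-T_i|\le2\,\E\max(\tau_i-T_i,0)=2\,\E\big[(Z_i(\tau_i)^2-Z_i(T_i)^2)\,\Ind(T_i<\tau_i)\big]\to0 .
\]
Since $\E(Z_i(\tau_i)-Z_i(T_i))^2=\E|\tau_i-T_i|$, it follows that
\begin{equation}\label{eq:close}
\E(a_i^*-s_i)^2\to0,\qquad\E\,|N_n(i)/\lambda-\tau_i|\to0 .
\end{equation}

The pairs $(\tau_i,s_i)$ are i.i.d. over the states. By Donsker's theorem their law converges to that of the exit time $\tau$ and the exit side of $B$ from $(-1,1)$. The side is a fair sign independent of $\tau$, so $\E s_i\tau_i\to0$. Independently for each state, let $s_i'$ be a sign with the same law as $s_i$, coupled monotonically with $\tau_i$, so that $s_i'=+1$ on the upper quantiles of $\tau_i$. Then
\[
\E s_i'\tau_i\to\alpha:=\E|\tau-\mathrm{median}(\tau)|>0 .
\]
Let $a'$ be a point of $\mathcal A$ nearest to the vector $s'$ in the Euclidean norm. The vectors $s'$ and $s$ have the same law, and $\mathcal A$ is not random. Hence
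\[
\E\|a'-s'\|^2=\E\,\mathrm{dist}(s,\mathcal A)^2\le\E\|a^*-s\|^2=o(K).
\]
Using this, \eqref{eq:close}, and the Cauchy--Schwarz inequality,
\[
\frac1n\,\E\langle a'-a^*,N_n\rangle=\E(s_i'-s_i)\tau_i+o(1)\to\alpha>0 .
\]
This contradicts the optimality of $a^*$. \endofproof

\end{document}
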